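# Predicting the incomputable without advice (A study in algorithmic scientific inference)

Claude

*Autonomous unpublished manuscript*

## Abstract

Costa's predictive scientists compute a possibly non-computable law up to time $t$ from $\pi(t)$ bits of advice. We show that the advice can be removed, and we determine the price. For each sublinear timescale $\pi$, a computable scientist that sees only the past forecasts every such law with $O(\sqrt{t\,\pi(t)})$ errors up to time $t$, where a forecast that never arrives counts as an error. This order is optimal whenever $\pi(t)\ge\log t$. A single scientist is right with frequency one on all laws of all the classes $PRED_\alpha$, $\alpha\ge1$, and on all recursively enumerable sets. These results follow from a computable counterpart of Solomonoff's error bound, which holds for every sequence. We also characterise the predictable laws, and the sequences of effective dimension zero, in terms of forecasting alone.

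**Keywords:** Inductive inference, advice, Kolmogorov complexity, Solomonoff induction, errors of omission, effective dimension.

## 1 Introduction

### 1.1 Motivation

Costa [8] proposed that a law of nature may be non-computable and still learnable, provided that new information enters it slowly. His scientists compute the first $t$ values of the law with the help of $\pi(t)$ bits of an advice sequence, and the timescale $\pi$ measures how regular the law is. The model does not say where the advice comes from. The observations cannot simply take its place, since a law that serves as its own advice is computable [8, Proposition 5.6]. So the question behind the model remains: can a computable scientist who only observes learn to predict a regular but non-computable world?

Consider an instrument whose $n$th reading is 1 if the $n$th Turing machine halts, and 0 otherwise. A scientist who is told how many of the first $t$ readings are 1 can compute all of them. A scientist who has seen $n$ readings and is asked for the next does not know how long to wait. We will see that this second scientist can nevertheless be right at all but $O(\sqrt{t\log t})$ of the first $t$ instants. The method uses nothing about the instrument except that its readings are compressible.

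We adopt the following rules.

1. The scientist is computable and receives only the past observations.
2. At each instant the scientist conjectures a programme, which is tested on the next observation.
3. The programme may give a wrong value (an error of *commission*) or fail to halt (an error of *omission*). Both count against the scientist.
4. The scientist succeeds if the frequency of errors tends to zero. We cannot ask for finitely many errors, for that would make the law computable.

We call such a scientist a *forecaster*.

### 1.2 Notation

A *law* is a total function $\psi:\mathbb N\to\mathbb N$, and $\psi[t]$ is the sequence $\psi(0)\dots\psi(t-1)$. We write $\mathbb N^*$ for the set of finite sequences, $\lambda$ for the empty sequence, $\sigma b$ for $\sigma$ followed by $b$, and $\subseteq$, $\subset$ for the prefix and proper prefix relations. Finite objects are identified with their codes, and $\phi_e$ is the $e$th partial computable function. Logarithms are binary. Constants in $O(1)$ may depend on the law.

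A *timescale* is a computable, non-decreasing, surjective $\pi:\mathbb N\to\mathbb N$. Thus $\pi$ is unbounded and $\pi(t)\le t$. It is *sublinear* if $\pi(t)/t\to0$, and *effectively sublinear* if this convergence has a computable modulus.

A real-valued function is *lower semicomputable* if it is, uniformly in its argument, the limit of a computable non-decreasing sequence of rationals. A *semimeasure* is a map $\nu:\mathbb N^*\to[0,1]$ with $\nu(\lambda)=1$ and $\sum_b\nu(\sigma b)\le\nu(\sigma)$. There is a lower semicomputable semimeasure $\mathbf M$ that dominates every other one up to a constant factor. Likewise, there is a lower semicomputable $\mathbf m:\mathbb N\to[0,1]$ with $\sum_n\mathbf m(n)\le1$ that dominates every computable, non-negative, summable sequence up to a constant factor. The *a priori complexity* is $KM(\sigma)=-\log\mathbf M(\sigma)$. It is at most the prefix Kolmogorov complexity plus a constant, and on binary strings the two differ by $O(\log|\sigma|)$. See [19] for these facts.

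### 1.3 Claims

Our main result bounds the two kinds of error separately, on every law.

**THEOREM 1.1**
For each rational $\rho\in(0,1]$ there is a forecaster that, on every law $\psi$ and before every time $t$, makes at most $1+4\rho t$ errors of commission and at most $KM(\psi[t])/\rho$ errors of omission.

Call a law *$\pi$-predictable* if some predictive scientist identifies it at timescale $\pi$ with some advice.

**THEOREM 1.2**
Let $\pi$ be a sublinear timescale. One forecaster makes at most $12\sqrt{t\,\pi(t)}+O(1)$ errors before time $t$ on every $\pi$-predictable law. If $\pi(t)\ge\log t$ for large $t$, there is a binary $\pi$-predictable law on which every forecaster makes at least $\frac1{24}\sqrt{t\,\pi(t)}$ errors before time $t$, for infinitely many $t$.

**THEOREM 1.3**
There is a single forecaster whose errors of commission have frequency zero on every law, and whose errors of both kinds have frequency zero on every law that is predictable at some effectively sublinear timescale.

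**THEOREM 1.4**
A bounded law is predictable at some sublinear timescale if and only if some forecaster's number of errors on it is bounded by a computable function in $o(t)$.

Section 2 gives the definitions and discusses earlier work. Section 3 constructs the forecaster. We remove the advice in Section 4 and characterise the predictable laws in Section 5. Section 6 proves the lower bounds and determines how far ahead one can forecast. Section 7 concludes.

## 2 Scientists with and without advice

### 2.1 Predictive scientists

All scientists in this article are computable.

**DEFINITION 2.1 (Predictable law, Costa [8])**
A law $\psi$ is *$\pi$-predictable* if there are a scientist $\mathcal M$ and an advice $\beta\in\{0,1\}^\omega$ such that, for all large $t$,
$$\phi_{\mathcal M(\psi[\pi(t)],\,\beta[\pi(t)])}[t]=\psi[t].$$

These are the laws that belong to some set in the class $PRED_\pi$ of [8]. Different laws may need different scientists and different advice. About the ordinal classes $PRED_\alpha$, $\alpha\ge1$, we only need that their timescales are $O(\log t)$, and hence effectively sublinear.

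The next proposition connects predictability with Kobayashi's notion of compressibility (see [2]).

**PROPOSITION 2.2**
Consider the following condition on a law $\psi$ and a timescale $\pi$:

$(*)$ there are a partial computable $F$ and $\beta\in\{0,1\}^\omega$ with $F(t,\beta[\pi(t)])=\psi[t]$ for all $t$.

Condition $(*)$ implies that $\psi$ is $\pi$-predictable and that $KM(\psi[t])\le\pi(t)+O(1)$. If $\pi(t)<t$ for large $t$, every $\pi$-predictable law satisfies $(*)$.

**PROOF.** Assume $(*)$. Given an advice prefix $\gamma$, let the scientist output the programme that maps $i$ to the last entry of $F(i+1,\gamma[\pi(i+1)])$. This shows that $\psi$ is $\pi$-predictable. Let $\nu(\sigma)$ be the probability, for a uniformly random $\gamma\in\{0,1\}^\omega$, that $F(i,\gamma[\pi(i)])=\sigma[i]$ for $1\le i\le|\sigma|$. Then $\nu$ is a lower semicomputable semimeasure and $\nu(\psi[t])\ge2^{-\pi(t)}$, which gives the bound on $KM$.

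Conversely, choose $p$ beyond which $\pi(t)<t$ and the scientist is correct. Store $\psi[p]$ in a table. For $t>p$, compute $\psi[\pi(t)]$ recursively, call the scientist, and run the resulting programme on $0,\dots,t-1$. Only $\beta[\pi(t)]$ is read. ■

### 2.2 Forecasters

**DEFINITION 2.3 (Forecaster)**
A *forecaster* is a partial computable function $P:\mathbb N^*\to\mathbb N$. On a law $\psi$, it makes an error of *omission* at $n$ if $P(\psi[n])$ is undefined, and an error of *commission* at $n$ if $P(\psi[n])$ is defined and differs from $\psi(n)$. We write $\mathrm{om}_P(\psi,t)$ and $\mathrm{com}_P(\psi,t)$ for the numbers of such $n<t$, and $\mathrm{err}_P(\psi,t)$ for their sum.

The names of the errors follow [8, 9]. By the $s$-$m$-$n$ theorem, the forecasters are exactly the maps $\sigma\mapsto\phi_{\mathcal M(\sigma)}(|\sigma|)$, where $\mathcal M$ is a total scientist in the sense of Gold [13]. The sets of laws that one forecaster predicts with finitely many errors form the class $BC$ (Podnieks [23]). The set of all computable laws is not among them [7].

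Omissions have to be allowed. Putnam's diagonal argument [24] gives, for each total forecaster, a computable law on which it is always wrong (see also Legg [16]). Omissions are needed even for a single law. Merkle [22] constructed Mises–Wald–Church stochastic sequences of complexity $O(\log^2t)$. On such a sequence, a forecaster that makes no omissions is right at most half of the time in the limit.

### 2.3 A note on Solomonoff induction

A predictor with exact access to $\mathbf M$ can choose the $b$ that maximises $\mathbf M(\sigma b)$. Each error then halves $\mathbf M(\psi[n])$, so there are at most $KM(\psi[t])$ errors before time $t$. This is Solomonoff's induction [26], analysed by the halving argument of Bārzdiņš and Freivalds [4].

That predictor is not a forecaster. The conditional probabilities of $\mathbf M$ are not even lower semicomputable [17, 27]. Bauwens [5] showed that replacing them by lower semicomputable ones costs, on some sequence, a number of bits linear in $t$.

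Computable prediction is well understood when the competing methods are restricted, for example to finite-state [11], feasible [12] or primitive recursive ones [18]. Computable online learning [10, 14] seeks constant mistake bounds on special classes. Sayedi, Zadimoghaddam and Blum [25] trade mistakes against abstentions, for a learner that knows its class of hypotheses and announces when it abstains. For laws constrained only by their Kolmogorov complexity, the best computable method known to us is enumeration, which gives the following standard bound.

**PROPOSITION 2.4 (Enumeration)**
For each sublinear timescale $\pi$ there is a forecaster $P$ with $\mathrm{err}_P(\psi,t)\le(\pi(t)+1)2^{\pi(t)}+O(1)$ on every $\pi$-predictable law $\psi$.

**PROOF.** Put $h(t)=(\pi(t)+1)2^{\pi(t)}$. Let $P(\sigma)$ be the first $b$ found with $\mathbf M(\sigma b)>1/h(|\sigma|+1)$. By Proposition 2.2 there are finitely many omissions. The sequences $\psi[n]P(\psi[n])$ at the errors of commission $n<t$ are pairwise incomparable, and each has semimeasure above $1/h(t)$. So there are at most $h(t)$ of them. ■

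This bound is useless as soon as $\pi(t)\ge\log t$. We will replace its exponential dependence on $\pi(t)$ by a square root.

## 3 The construction of a forecaster

### 3.1 Credences

To cover measurements of finite precision, we work in a slightly more general setting. Fix a decidable, symmetric, irreflexive relation $\perp$ on $\mathbb N$, read "conflicts with". A forecast $b$ now counts as an error of commission if the observation $c$ satisfies $b\perp c$. Except in this section and in Propositions 4.1 and 4.4, the relation $\perp$ is $\ne$.

**DEFINITION 3.1 (Credence)**
A *credence* is a lower semicomputable map $\mu:\mathbb N^*\to[0,1]$ such that $\mu(\lambda)=1$, $\mu(\sigma c)\le\mu(\sigma)$, and $\mu(\sigma b)+\mu(\sigma c)\le\mu(\sigma)$ whenever $b\perp c$.

The semimeasure $\mathbf M$ is a credence. Theorem 1.1 is the case $\mu=\mathbf M$, $\rho_n=\rho$ of the following result.

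**THEOREM 3.2 (Commission against omission)**
Let $\mu$ be a credence and let $\rho_0,\rho_1,\ldots\in[0,1]$ be a lower semicomputable sequence. Uniformly in these data one can construct a forecaster $P$ such that, for every law $\psi$ and every $t$,
$$\mathrm{com}_P(\psi,t)\le1+4\sum_{n<t}\rho_n,\tag{1}$$
$$\sum_{n<t:\ P(\psi[n])\text{ undefined}}\rho_n\ \le\ -\log\mu(\psi[t]).\tag{2}$$

The rest of this section proves the theorem.

### 3.2 The procedure

We first choose computable approximations $\mu_0\le\mu_1\le\cdots$ with limit $\mu$, each of them a rational-valued credence with an explicitly given finite support. To obtain them, take increasing rational approximations $\nu_s$ to $\mu$ with finite support and $\nu_s(\lambda)=1$. Working from longer sequences to shorter ones, put
$$\mu_s(\sigma)=\max\Big\{\nu_s(\sigma),\ \max_c\mu_s(\sigma c),\ \max_{b\perp c}\big(\mu_s(\sigma b)+\mu_s(\sigma c)\big)\Big\}.$$
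By induction, $\nu_s\le\mu_s\le\mu$.

Next choose computable rationals $r_{n,s}\in[1,2]$, non-decreasing in $s$, with limit $r_n=2^{\rho_n}$. Put $Z_n=\prod_{i<n}r_i$.

The procedure keeps a *bonus* $B(\sigma)\ge0$ for each sequence, initially zero. During stage $s$, the *weight* is $w=\mu_s+B$. A non-empty sequence $\tau$ is *corroborated* at a given moment of stage $s$ if
$$w(\sigma)\le w(\tau)\prod_{|\sigma|\le i<|\tau|}r_{i,s}\qquad\text{for all }\sigma\subset\tau.\tag{3}$$
Thus the weight falls no faster than the permitted rate over every final stretch of $\tau$.

When $\sigma b$ is corroborated and no forecast has yet been made at $\sigma$, we forecast $b$. We then double the weight of every history that would refute this forecast (see Figure 1).

```
Procedure Forecasts;
Var B : finite table of rationals, initially zero;
    P : finite table of forecasts, initially empty;
Begin
  For s := 0, 1, 2, ... Do                  % w stands for μ_s + B
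    While some σb is corroborated and P(σ) is undefined Do Begin
      take the least such σb;
      P(σ) := b;
      For each τ with w(τ) > 0 that extends some σc with b ⊥ c Do
        B(τ) := B(τ) + w(τ)                 % this doubles w(τ)
    End
End
```
FIGURE 1. Enumerating the graph of the forecaster $P$.

Weights never decrease, and $w(\lambda)=1$ throughout. Hence corroborated sequences have positive weight. During stage $s$ the support of $w$ is the finite support of $\mu_s$, so each stage is effective and ends. To compute $P(\sigma)$, run the procedure until that value is assigned.

The doubling is there because forecasts are not assigned in the order of the instants they concern. A new error may be inserted into a history before many existing errors. Each of those then moves up one place in the list of errors, and the doubling pays for that move.

### 3.3 Verification

**PROPOSITION 3.3 (Weights)**
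After each step of the procedure, $w(\sigma c)\le w(\sigma)$ for all $\sigma,c$. In particular, $w\le1$. Moreover,
$$w(\sigma b)+\tfrac12w(\sigma c)\le w(\sigma)\qquad\text{if }P(\sigma)=b\perp c.\tag{4}$$

**PROOF.** We show that the following inequalities hold at every $\sigma$, both for $X=B$ and for $X=w$. Here $P$ denotes the current table.

* (i) $X(\sigma c)\le X(\sigma)$, unless $P(\sigma)$ is defined and $P(\sigma)\perp c$.
* (ii) $X(\sigma b)+X(\sigma c)\le X(\sigma)$, if $P(\sigma)$ is undefined and $b\perp c$.
* (iii) $X(\sigma b)+X(\sigma c)\le X(\sigma)+\min\{w(\sigma b),\frac12w(\sigma c)\}$, if $P(\sigma)=b\perp c$.

The inequalities for $B$ imply those for $w$, by adding the credence inequalities of $\mu_s$. So it suffices to maintain them for $B$. They hold initially. Passing to a new stage leaves $B$ unchanged and can only increase $w$, so it preserves them.

Consider a step that sets $P(\sigma)=b$. At a sequence extending some $\sigma c$ with $b\perp c$, each new inequality for $B$ is the sum of the old inequalities for $B$ and for $w$. At any remaining sequence other than $\sigma$, nothing changes.

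At $\sigma$ itself, (i) is unchanged for the values $c$ that do not conflict with $b$. Let $b\perp c$, and let $d$ be the old value of $w(\sigma c)$. By (3), $w(\sigma)\le2w(\sigma b)$, so (ii) for $w$ gives $d\le w(\sigma b)$. The new value of $w(\sigma c)$ is $2d$. Hence the minimum in (iii) equals $d$. Since $B(\sigma c)$ has grown by exactly $d$, the old inequality (ii) becomes (iii).

The proposition follows from (i) and (iii) for $X=w$, using each of the two terms of the minimum. ■

**PROPOSITION 3.4 (Commission)**
Inequality (1) holds.

**PROOF.** Fix $\psi$. At any moment, let $n_1<n_2<\cdots$ be the finitely many $n$ for which $P(\psi[n])$ is already defined and conflicts with $\psi(n)$. Let
$$a_j=w\big(\psi[n_j]\,P(\psi[n_j])\big)$$
be the current weight of the $j$th wrong continuation. We claim that, at all times,
$$a_j\ \ge\ \frac{2^{\,j-1}}{(Z_{n_j}Z_{n_j+1})^2}.\tag{5}$$

Since weights never decrease, we need only consider a step that adds an instant $n$ to the list. Suppose that it enters at place $j$.

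The earlier entries keep their places. Each later entry moves up one place, which doubles the right side of (5). Its wrong continuation extends $\psi[n+1]$, so the same step doubles its weight. It remains to check the new entry.

If $j=1$, then (3) at $\lambda$ gives $a_1\ge1/Z_{n+1}$, which implies (5).

If $j>1$, put $m=n_{j-1}$ and $z=Z_{n+1}/Z_m$. The new wrong continuation extends $\psi[m+1]$, so $a_j\le w(\psi[m+1])$. By (4) and then (3),
$$a_{j-1}+\tfrac12a_j\ \le\ w(\psi[m])\ \le\ z\,a_j.$$
Since $z-\frac12\le\frac12z^2$, we obtain $a_j\ge2a_{j-1}/z^2$. Using (5) for $j-1$, and $m+1\le n$,
$$a_j\ \ge\ \frac{2^{\,j-1}}{(Z_{m+1}Z_{n+1})^2}\ \ge\ \frac{2^{\,j-1}}{(Z_nZ_{n+1})^2}.$$
This proves (5).

Now suppose that $\mathrm{com}_P(\psi,t)=k\ge1$. Once these $k$ forecasts have all been assigned, we have $1\ge a_k\ge2^{k-1}/Z_t^4$. Taking logarithms gives (1). ■

The proof of (2) is a discrete form of Riesz's classical rising sun argument.

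**PROPOSITION 3.5 (Omission)**
Inequality (2) holds.

**PROOF.** The weights are non-decreasing and bounded, so they have a limit $w_\infty\ge\mu$. Put
$$g_n=Z_n\,w_\infty(\psi[n]),\qquad G_n=\max_{i\le n}g_i.$$
Then $G_0=1$. Proposition 3.3 gives $g_{n+1}\le r_ng_n$, and hence $G_{n+1}\le r_nG_n$.

Suppose that $g_{n+1}>G_n$. Then the finitely many inequalities (3) for $\tau=\psi[n+1]$ hold strictly in the limit. So $\psi[n+1]$ is corroborated at the end of some stage, and by then $P(\psi[n])$ is defined.

It follows that $G_{n+1}=G_n$ at every omission $n$. If $U$ is the set of omissions before $t$, then
$$Z_t\,\mu(\psi[t])\ \le\ G_t\ \le\ \prod_{n<t,\ n\notin U}r_n\ =\ Z_t\prod_{n\in U}2^{-\rho_n}.$$
This is (2), and Theorem 3.2 is proved. ■

Multiplicative changes of weight are familiar from the weighted majority algorithm [20], which demotes hypotheses after they fail. Here the weight goes to the histories on which the forecaster itself would fail, at the moment when it commits itself.

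## 4 The elimination of advice

### 4.1 One timescale

**PROPOSITION 4.1 (The square-root bound)**
Let $\mu$ be a credence and $\pi$ a timescale. There is a forecaster $P$ such that
$$\mathrm{err}_P(\psi,t)\le12\sqrt{t\,\pi(t)}+O(1)$$
for every law $\psi$ with $-\log\mu(\psi[t])\le\pi(t)+O(1)$.

**PROOF.** Apply Theorem 3.2 with $\rho_n=\sqrt{\pi(n+1)/(n+1)}$. By (1),
$$\mathrm{com}_P(\psi,t)\le1+4\sqrt{\pi(t)}\sum_{n<t}(n+1)^{-1/2}\le1+8\sqrt{t\,\pi(t)}.$$

Let $u_n$ be the sum of $\rho_i$ over the omissions $i<n$. By (2), there is $p$ such that $\pi(p)\ge1$ and $u_n\le2\pi(n)$ for all $n\ge p$. At an omission $n$ with $p\le n<t$,
$$\sqrt{u_{n+1}}-\sqrt{u_n}\ \ge\ \frac{\rho_n}{2\sqrt{u_{n+1}}}\ \ge\ \frac1{\sqrt{8t}}.$$
The number of these omissions is therefore at most $\sqrt{8t}\,\sqrt{u_t}\le4\sqrt{t\,\pi(t)}$. ■

Taking $\mu=\mathbf M$ and using Proposition 2.2, we obtain the first half of Theorem 1.2.

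In [8, Proposition 6.5], each recursively enumerable set receives its own scientist and its own advice. For forecasting, neither is needed.

**PROPOSITION 4.2 (Recursively enumerable sets)**
One forecaster makes at most $21\sqrt{t\log t}+O(1)$ errors before time $t$ on the characteristic function of every recursively enumerable set.

**PROOF.** As observed by Bārzdiņš [3], the prefix $\chi_A[t]$ can be computed from $t$ and the number of elements of $A$ below $t$. Hence $KM(\chi_A[t])\le3\log t+O(1)$. Apply Proposition 4.1 with $\mu=\mathbf M$ and a timescale that equals $\lfloor3\log t\rfloor$ for large $t$. ■

### 4.2 Unification

The classes $EX$ and $BC$ are not closed under union [6, 7], which Costa interprets as an obstacle to unifying scientific laws. For forecasting with frequency one, all effectively sublinear timescales can be treated at once.

**PROPOSITION 4.3 (A universal forecaster)**
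There is a forecaster $P$ such that $\sup_\psi\mathrm{com}_P(\psi,t)=o(t)$, and such that $\mathrm{err}_P(\psi,t)=o(t)$ whenever $KM(\psi[t])\le\pi(t)+O(1)$ for some effectively sublinear timescale $\pi$.

**PROOF.** Apply Theorem 3.2 with $\mu=\mathbf M$ and $\rho_n=\sum_{i\ge n}\mathbf m(i)$. This sequence is lower semicomputable and non-increasing, and it tends to zero. So (1) gives the first assertion.

Given $\pi$, choose a computable non-increasing sequence of positive rationals $\varepsilon_t\to0$ with $\pi(t)\le\varepsilon_t^2\,t$ for large $t$. The differences $\varepsilon_i-\varepsilon_{i+1}$ are computable, non-negative and summable. Hence $\mathbf m(i)\ge c(\varepsilon_i-\varepsilon_{i+1})$ for some $c>0$, and so $\rho_t\ge c\,\varepsilon_t$. By (2),
$$\mathrm{om}_P(\psi,t)\le\frac{\pi(t)+O(1)}{\rho_t}=O(\varepsilon_t\,t)=o(t).\qquad■$$

Theorem 1.3 follows by Proposition 2.2.

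### 4.3 Varying laws and imprecise measurements

Suppose that at instant $n$ an experimenter chooses a setting $x_n$, such as a volume, and obtains a rational reading $y_n$, such as a pressure. The relation in force at that instant is $\phi_{\psi(n)}$, and the reading may be off by $\eta$. The settings and the measurement errors are arbitrary, so the record itself may be incompressible.

**PROPOSITION 4.4 (Finite precision)**
Let $\pi$ be a sublinear timescale and $\eta\ge0$ a rational. There is a partial computable rule that proposes a value for $y_n$ from $x_0,y_0,\dots,x_{n-1},y_{n-1},x_n$ and has the following property. Suppose that $\psi$ is $\pi$-predictable and that, for all $n$, the value $\phi_{\psi(n)}(x_n)$ is defined and within $\eta$ of $y_n$. Then the proposal is defined and within $2\eta$ of $y_n$ for all but $12\sqrt{t\,\pi(t)}+O(1)$ of the instants $n<t$.

**PROOF.** Take as observations the pairs $c_0=(0,x_0)$ and $c_{n+1}=(y_n,x_{n+1})$. Let two pairs conflict if their first components differ by more than $2\eta$.

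Put $\mu(\lambda)=1$, and let $\mu$ vanish on sequences whose first pair does not begin with 0. On the other sequences, put
$$\mu(c_0\dots c_n)=\sum\mathbf M(e_0\dots e_{n-1}),$$
where the sum ranges over the sequences such that $\phi_{e_i}(x_i)$ is defined and within $\eta$ of $y_i$ for all $i<n$.

No programme fits two conflicting readings at the same setting, so $\mu$ is a credence. On the actual record, $\mu(c_0\dots c_n)\ge\mathbf M(\psi[n])$. Apply Propositions 2.2 and 4.1, and propose the first component of the forecast. ■

## 5 Characterisation of the predictable laws

The following proposition contains Theorem 1.4.

**PROPOSITION 5.1**
For a bounded law $\psi$, the following are equivalent.

* (a) $\psi$ is $\pi$-predictable for some sublinear timescale $\pi$.
* (b) $KM(\psi[t])\le\pi(t)+O(1)$ for some sublinear timescale $\pi$.
* (c) $\mathrm{err}_P(\psi,t)\le h(t)$ for all $t$, for some forecaster $P$ and some computable $h\in o(t)$.

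**PROOF.** Proposition 2.2 gives (a)⇒(b), and Proposition 4.1 gives (b)⇒(c).

Assume (c), and let the values of $\psi$ be less than $q$. The prefix $\psi[t]$ can be computed from $t$, the positions of the errors and the true values there, by running $P$ at the other positions. Given $t$, these data have a code of length
$$\ell(t)=\Big\lceil\log\sum_{i\le h(t)}\binom ti q^i\Big\rceil=o(t).$$
Let $\beta$ be the concatenation of the codes for $t=1,2,4,\dots$. Then $\psi[t]$ can be computed from $t$ and the first $u(t)=\sum_{2^k<2t}\ell(2^k)$ bits of $\beta$. The function $u$ is computable, non-decreasing and in $o(t)$.

It remains to bound $u$ by a timescale. Put $\pi(0)=0$. Let $\pi(t+1)=\pi(t)+1$ if $\pi(t)<u(2t)+\sqrt t$, and $\pi(t+1)=\pi(t)$ otherwise. Then $\pi$ is a timescale, and $\pi(t)\le u(2t)+\sqrt t+1=o(t)$.

For large $t$ we have $\pi(t)<\lfloor t/2\rfloor$, so $\pi(s+1)=\pi(s)$ for some $s$ with $t/2\le s<t$. Hence $\pi(t)\ge\pi(s)\ge u(2s)\ge u(t)$. After storing finitely many prefixes in a table, we obtain $(*)$, and so (a). ■

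For binary $\psi$, the effective Hausdorff and packing dimensions satisfy [1, 21]
$$\dim(\psi)=\liminf_t\frac{KM(\psi[t])}t,\qquad \mathrm{Dim}(\psi)=\limsup_t\frac{KM(\psi[t])}t.$$
Taking infima over all forecasters, define
$$\underline e(\psi)=\inf_P\liminf_t\frac{\mathrm{err}_P(\psi,t)}t,\qquad \overline e(\psi)=\inf_P\limsup_t\frac{\mathrm{err}_P(\psi,t)}t.$$
Fortnow and Lutz [12] related feasible dimension to feasible prediction. We obtain a relation for the dimensions defined by unrestricted Kolmogorov complexity.

**PROPOSITION 5.2 (Dimension zero)**
For every binary law $\psi$,
$$\underline e(\psi)\le4\sqrt{\dim(\psi)},\qquad\overline e(\psi)\le4\sqrt{\mathrm{Dim}(\psi)}.$$
Moreover, $\underline e(\psi)=0$ if and only if $\dim(\psi)=0$, and $\overline e(\psi)=0$ if and only if $\mathrm{Dim}(\psi)=0$.

**PROOF.** Let $d$ be either dimension. Theorem 1.1 bounds the corresponding error frequency by $4\rho+d/\rho$ for every rational $\rho\in(0,1]$, and the infimum of these numbers is $4\sqrt d$.

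Conversely, if $\mathrm{err}_P(\psi,t)=k$, the coding in Proposition 5.1 gives $KM(\psi[t])\le\log\binom tk+k+O(\log t)$. Divided by $t$, this bound tends to zero as $k/t\to0$ and $t\to\infty$. ■

## 6 The hierarchy of timescales without advice

### 6.1 The number of errors

Direct diagonalisation against a forecaster may wait forever at an omission. The next construction gets past omissions with little advice.

**PROPOSITION 6.1 (Refuting a forecaster)**
Given a forecaster $P$, a binary string $\sigma$ and positive integers $g,r,m$, one can uniformly enumerate a non-empty list of at most $m4^r$ binary extensions of $\sigma$ by $2grm$ bits with the following property. On the last string of the list, $P$ makes at least $rm$ errors of commission if the enumerating procedure halts, and at least $rg$ errors of omission otherwise.

**PROOF.** Divide the new positions into $m$ segments, and each segment into $2r$ cells of $g$ positions. All cells are initially unmarked. Run the procedure of Figure 2.

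```
Procedure Refute(P, σ, g, r, m);
Begin
  τ := σ followed by 2grm zeros;  Output τ;
  For each segment, from left to right, Do
    While fewer than r cells of the segment are marked Do Begin
      search for n in an unmarked cell of the segment with P(τ[n]) defined;
      τ(n) := the least bit different from P(τ[n]);
      mark the cell of n, and unmark all later cells of the segment;
      Output τ
    End
End
```
FIGURE 2. Forcing errors of one kind or the other.

Read the marks of a segment as a binary numeral with $2r$ digits, the first cell being the most significant. Each pass through the loop increases this numeral. So the list has at most $1+m(4^r-1)\le m4^r$ entries.

Every marked cell contains an error of commission. Indeed, marked cells are not changed, and a change in an earlier cell removes the mark. If the procedure halts, each segment therefore contains at least $r$ such errors. Otherwise some search never ends, and more than $r$ cells of the current string consist entirely of omissions. ■

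The last string is specified by its place in the list, which takes $2r+\lceil\log m\rceil$ bits. We use the proposition through the following scheme.

Let $P_0,P_1,\dots$ list the forecasters. Let $e(k)\le k$ be a computable sequence that takes every value infinitely often. Choose computable sequences $t_k,g_k,r_k,m_k$ with $t_{k+1}\ge2t_k$ and $2g_kr_km_k\le t_k$. Extend $\psi[t_k]$ by the last string that Proposition 6.1 gives for $P_{e(k)}$, and put zeros at all other positions. Then
$$\mathrm{err}_{P_{e(k)}}(\psi,2t_k)\ge r_k\min\{g_k,m_k\}.\tag{6}$$
Put $b_k=2r_k+\lceil\log m_k\rceil$ and $s_k=\sum_{i<k}b_i$. If $s_k+b_k\le\pi(t_k)$ for all $k$, then the concatenated places form an advice witnessing $(*)$, and $\psi$ is $\pi$-predictable.

**PROPOSITION 6.2 (Optimality)**
Let $\pi$ be a timescale.

* (a) If $\pi(t)\ge\log t$ for large $t$, there is a binary $\pi$-predictable law $\psi$ such that every forecaster $P$ has $\mathrm{err}_P(\psi,t)\ge\frac1{24}\sqrt{t\,\pi(t)}$ for infinitely many $t$.
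* (b) If $\pi(t)\le\frac12\log t$ for large $t$, there is a binary $\pi$-predictable law $\psi$ such that, for every forecaster $P$ and every $\varepsilon>0$, we have $\mathrm{err}_P(\psi,t)\ge2^{(1-\varepsilon)\pi(t)}$ for infinitely many $t$.

**PROOF.** (a) Since $\pi$ is unbounded and $\pi(t)\le t$, infinitely many $t$ satisfy $\pi(2t)\le3\pi(t)$. Search for such a $t=t_k$, at least twice the previous one, with $\pi(t)\ge\log t$ and $\pi(t)\ge6(s_k+1)$. Put
$$r_k=\lfloor\pi(t)/6\rfloor,\qquad g_k=m_k=\big\lfloor\sqrt{t/(2r_k)}\big\rfloor.$$
These are positive integers, and $2g_kr_km_k\le t$. Also
$$s_k+b_k\le s_k+\tfrac13\pi(t)+\tfrac12\log t+1\le\pi(t).$$
Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the bound (6) is at least
$$\sqrt{r_kt/8}\ \ge\ \sqrt{t\,\pi(t)/96}\ \ge\ \tfrac1{24}\sqrt{2t\,\pi(2t)}.$$

(b) Now infinitely many $t$ satisfy $\pi(2t)\le\pi(t)+1$. Search for such a $t=t_k$, at least twice the previous one, with $(k+1)(s_k+3)\le\pi(t)\le\frac12\log t$. Put $r_k=1$ and $g_k=m_k=2^{\pi(t)-s_k-2}$. Then $2g_km_k\le t$ and $s_k+b_k=\pi(t)$. The bound (6) is at least
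$$2^{\pi(2t)-s_k-3}\ \ge\ 2^{(1-1/(k+1))\,\pi(2t)}.\qquad■$$

Part (a) completes Theorem 1.2. Together with Propositions 2.4 and 4.1, we find two regimes for the optimal number of errors. It is $2^{(1+o(1))\pi(t)}$ for timescales up to $\frac12\log t$, and it has order $\sqrt{t\,\pi(t)}$ for sublinear timescales from $\log t$ onwards.

Taking $\pi(t)=\lfloor dt\rfloor$ for rational $d\in(0,1)$ gives a law with $\mathrm{Dim}(\psi)\le d$ and $\overline e(\psi)\ge\sqrt d/24$. So the square root in the second bound of Proposition 5.2 is also optimal.

The computable bounds in Proposition 5.1 cannot be dropped either: dimension zero alone does not provide a successful forecaster. A related phenomenon for total predictors of a stochastic process appears in [15].

**PROPOSITION 6.3**
There is a binary law $\psi$ with $KM(\psi[t])=o(t)$ such that $\limsup_t\mathrm{err}_P(\psi,t)/t>0$ for every forecaster $P$.

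**PROOF.** Build $\psi$ as above, with $t_k=2\cdot4^k$ and $m_k=1$, but choose the other parameters adaptively. Each forecaster $P_e$ has a counter, initially $2^e$. At step $k$, let $g_k$ be the counter of $P_{e(k)}$, and put $r_k=4^k/g_k$. If the procedure of Figure 2 does not halt, double this counter. Since $g_k$ is a power of two and $g_k\le4^k$, the number $r_k$ is a positive integer.

Given the earlier steps, a halting step is described by one bit, and a non-halting step by $1+t_k/g_k$ bits. Each value of $g_k$ occurs in only finitely many non-halting steps. So step $k$ needs $o(t_k)$ bits, and $KM(\psi[t])=o(t)$.

If the counter of $P_e$ is doubled infinitely often, its error frequency is infinitely often at least $1/4$. If the counter settles at $g$, its error frequency is infinitely often at least $1/(4g)$. ■

### 6.2 The range of a forecast

Predictive scientists look beyond the next observation, and forecasters can do so too.

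**DEFINITION 6.4 (Range)**
Let $h:\mathbb N\to\mathbb N$ be computable, positive and non-decreasing. A forecaster $Q$ has *range $h$* on $\psi$ if $Q(\psi[n])=\psi[n+h(n)]$ for all $n$ outside a set of density zero.

**PROPOSITION 6.5 (Timescale and range)**
Let $\pi$ be a timescale. Some forecaster has range $h$ on all $\pi$-predictable laws if and only if $h(t)\,\pi(t)=o(t)$.

**PROOF.** Suppose that $h(t)\pi(t)=o(t)$. We treat separately each interval $[T,2T)$, where $T$ is a large power of two. Let $L$ be the largest power of two not exceeding $\sqrt{T\,h(2T)/\pi(2T)}$, and put $N=T/L$. Then $h(2T)/L\to0$ and $\pi(2T)/N\to0$.

Divide the interval into $N$ blocks of length $L$, and regard each block as one observation. Apply Theorem 3.2, uniformly in $\psi[T]$, with the constant rate $\rho=\sqrt{\pi(2T)/N}$ and the credence
$$\mu(v_1\dots v_j)=\mathbf M(\psi[T]\,v_1\dots v_j)\qquad(j\ge1).$$
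On a $\pi$-predictable law, the number of blocks that are not forecast correctly is at most
$$1+4\rho N+\frac{\pi(2T)+O(1)}{\rho}=o(N).$$

At instant $n$, let $Q$ use the forecast for the block containing $n$. It fails only if that forecast fails, or if $n$ is among the last $h(2T)$ positions of its block. This gives $o(T)$ failures in $[T,2T)$, so the failures have density zero.

Conversely, suppose that $h(t)\pi(t)\ge\varepsilon t$ for infinitely many $t$, where $\varepsilon\in(0,1]$ is rational. Choose among them a computable sequence with $t_{k+1}\ge2t_k$ and $\pi(t_{k+1})\ge2\pi(t_k)\ge4$. Put $b_k=\lfloor\pi(t_k)/2\rfloor$ and $d_k=\lfloor t_k/b_k\rfloor$. Place independent fair bits at the positions $t_k+jd_k-1$, for $1\le j\le b_k$, and zeros elsewhere. Since $\sum_{i\le k}b_i\le\pi(t_k)$, every resulting law satisfies $(*)$.

At each of the last $\min\{d_k,h(t_k)\}$ instants up to and including such a position, a correct forecast must contain an unseen fair bit. For any $Q$, the expected number of failures before $2t_k$ is therefore at least
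$$\tfrac12\,b_k\min\{d_k,h(t_k)\}\ \ge\ \varepsilon t_k/8.$$
If $Q$ had range $h$ on all these laws, the expected frequency of failures would tend to zero by dominated convergence. This is a contradiction. ■

The second half of the proof does not use the computability of $Q$. So the ranges attainable by forecasters are exactly those attainable by arbitrary prediction rules.

## 7 Conclusions

### 7.1 Regularity is enough

A law that can be computed from advice at a sublinear timescale can be forecast with frequency one from observations alone. For bounded laws the converse holds when the error bound is computable. The timescale thereby acquires a meaning that does not refer to advice: it governs how many errors are unavoidable and how far ahead one can see. One forecaster serves for all the classes $PRED_\alpha$, $\alpha\ge1$, without being told to which class the law belongs.

These are results about computability, and they give no bound on running time. An omission is a computation that does not halt, and the scientist cannot in general recognise it. By the results recalled in Section 2.2, this feature cannot be removed.

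### 7.2 Future work

We have not determined the optimal constant in Theorem 1.2, nor the exact transition between the two regimes of Proposition 6.2. We do not know whether $\sqrt{t\log t}$ is optimal for recursively enumerable sets, since the laws in our lower bound need not be of that kind. Finally, Proposition 4.4 treats bounded measurement errors. It remains to determine under which kinds of random noise a computable scientist can recover the values of a $\pi$-predictable law.
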